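\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A short proof of fourth-order convergence\\ for Hermite interpolation with retractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The retraction-based Hermite (RH) scheme of S\'eguin and Kressner interpolates points and velocities on a Riemannian manifold by a de Casteljau algorithm. Its error is known to be $O(h^4)$ under two hypotheses: a uniform radius of retraction-convexity along the sampled curve, and bounds on the derivatives of the interpolant that do not depend on the step size $h$. This work gives a short proof that needs neither. For any smooth retraction and any $C^4$ curve on a compact interval, the RH interpolant is well-defined for all sufficiently small $h$ and has error $O(h^4)$. The proof rests on one observation: once the index of the control points is treated as a continuous variable, each level of the algorithm extends smoothly to $h=0$.
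\end{abstract}

\section{Introduction}

Curves of rotations, orthonormal frames or low-rank matrices are often known only through samples of their position and velocity. Recovering such a curve without leaving the underlying manifold is a task that arises in kinematics~\cite{PR}, model reduction~\cite{Z} and time integration~\cite{SCK}. In a vector space, piecewise cubic Hermite interpolation with step size $h$ recovers a $C^4$ curve up to an error $O(h^4)$, and one wants the same accuracy from a manifold scheme.

\paragraph{Related work.}
Error estimates are available for several kinds of manifold interpolants.

(i) For Riemannian cubic splines, which are defined variationally, Hardering and Wirth~\cite{HW} prove quartic convergence.

(ii) If the data are interpolated by a polynomial in one coordinate system, the task is to carry the Euclidean estimate back to the manifold. This is done by Zimmermann~\cite{Z} for normal coordinates, and by Jensen and Zimmermann~\cite{JZ} for two retractions on the Stiefel manifold.

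(iii) Recursive schemes, such as the geodesic de Casteljau algorithm~\cite{PR,PN}, are not polynomial in a given chart, so their nonlinear terms must be controlled. For subdivision, this is the purpose of the proximity conditions of Wallner and Dyn~\cite{WD}. For a Neville-type recursion on the sphere, Leung~\cite{L} tracks polynomial degrees through formal expansions.

The RH scheme of S\'eguin and Kressner~\cite{SK} (see also~\cite{S}) is of the third kind, and their analysis is the closest earlier work. Its main result~\cite[Theorem~17]{SK} bounds the error of the interpolant $H_h$ of a $C^4$ curve $\gamma$ by $\kappa h^4$ for small $h$, under two hypotheses:
\begin{itemize}
\item[(A)] the radius up to which balls centered at $\gamma(\tau)$ are retraction-convex has a positive lower bound in $\tau$;
\item[(B)] the covariant derivatives of $H_h$ of orders $2,3,4$ are bounded, uniformly in the subinterval and in small $h$.
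\end{itemize}
The proof develops retraction-convex sets, Lipschitz estimates for the retraction and its inverse, and Lipschitz estimates for every stage of the algorithm. It then applies the Euclidean remainder formula in normal coordinates with a moving center. Hypothesis (B) is supported there by numerical experiments.

\paragraph{Contribution.}
We prove the same estimate, for every smooth retraction and every $C^4$ curve on $[0,1]$, without (A) and (B); see Theorem~\ref{thm:main}. The convexity theory and all the Lipschitz estimates are replaced by Lemma~\ref{lem:step}, which removes the apparent singularity of a de Casteljau step at $h=0$. Together with a Taylor expansion of the four control points, it gives well-posedness and bounds on all derivatives at once. In particular, (B) always holds in this setting.

The scheme and its interpolation property are due to~\cite{SK}, as is the last step of the proof, the use of the Euclidean remainder formula in coordinates. Dividing by $h$ by means of an integral is Hadamard's lemma. To our knowledge, its application to a continuous control point index is new. No result of~\cite{SK} is assumed.

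\paragraph{Outline.}
Section~\ref{s:scheme} recalls the scheme and Section~\ref{s:smooth} proves the smooth extension lemma. The error estimate is derived in Section~\ref{s:analysis}, which ends with a shortcut for readers who are willing to assume (B).

\paragraph{Mathematical setting.}
Throughout, smooth means $C^\infty$, and $\M$ is a connected smooth Riemannian manifold of dimension $D$, with norms $\|\cdot\|_x$ and distance $d$. A \emph{retraction} is a smooth map $(x,v)\mapsto R_x(v)\in\M$, defined on an open neighborhood of the zero section of $T\M$, with $R_x(0)=x$ and $\D R_x(0)=\mathrm{id}$. After this neighborhood is shrunk, $(x,v)\mapsto(x,R_x(v))$ is a diffeomorphism onto an open neighborhood of the diagonal of $\M\times\M$~\cite[Corollary~10.27]{B}. We fix such a domain. Then $R_x^{-1}(y)$ is smooth in $(x,y)$ and $R_x^{-1}(x)=0$. An expression is \emph{well-defined} if it evaluates $R$ and $R^{-1}$ only on their domains.

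A \emph{coordinate ball} is a chart domain, identified with an open ball $\Omega\subset\R^D$, on which $\|v\|_x\le\Lambda|v|$ for some constant $\Lambda$. Here $|\cdot|$ is the Euclidean norm of the coordinates. Shrinking any chart shows that each point of $\M$ lies in a coordinate ball. Measuring the length of a straight segment gives
\begin{equation}\label{eq:dist}
d(x,y)\le\Lambda|x-y|,\qquad x,y\in\Omega.
\end{equation}
When working in $\Omega$, we restrict $R$ to the pairs $(x,v)$ with $x,R_x(v)\in\Omega$. Then $R$ and $R^{-1}$ are smooth $\R^D$-valued maps on open subsets of $\R^{2D}$.

\section{The de Casteljau algorithm with retractions}\label{s:scheme}

The role of line segments is played by the curves
\begin{equation}\label{eq:c}
c_r(s;x,y)=R_q\big((1-s)R_q^{-1}(x)+sR_q^{-1}(y)\big),\qquad q=R_x\big(rR_x^{-1}(y)\big).
\end{equation}
We allow all real $r,s$ for which this is well-defined. The anchor $q$ equals $x$ for $r=0$ and $y$ for $r=1$. Hence
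\begin{equation}\label{eq:cends}
\begin{aligned}
c_r(0;x,y)&=x, &\qquad \partial_sc_0(0;x,y)&=R_x^{-1}(y),\\
c_r(1;x,y)&=y, &\qquad \partial_sc_1(1;x,y)&=-R_y^{-1}(x).
\end{aligned}
\end{equation}
The following is the scheme of~\cite[Section~2]{SK}, written as a single recursion.

\begin{definition}\label{def:RH}
Given a $C^1$ curve $\gamma:[0,1]\to\M$ and $0\le t<t+h\le1$, take the control points
\[
b_0=\gamma(t),\quad b_1=R_{b_0}\big(\tfrac h3\dot\gamma(t)\big),\quad
b_2=R_{b_3}\big(-\tfrac h3\dot\gamma(t+h)\big),\quad b_3=\gamma(t+h).
\]
For $s\in[0,1]$, set $\beta_i^0(s)=b_i$ and, for $k=1,2,3$ and $0\le i\le3-k$,
\begin{equation}\label{eq:rec}
\beta_i^k(s)=c_r\big(s;\beta_i^{k-1}(s),\beta_{i+1}^{k-1}(s)\big),\qquad
r=\begin{cases} i/2,&k=1,\\ i,&k=2,\\ s,&k=3.\end{cases}
\end{equation}
The \emph{RH interpolant} of $\gamma$ on $[t,t+h]$ is the curve $H_h(t+sh)=\beta_0^3(s)$.
\end{definition}

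\begin{proposition}\label{prop:interp}
If $H_h$ is well-defined, then it is smooth and has the same value and velocity as $\gamma$ at $t$ and at $t+h$.
\end{proposition}

\begin{proof}
Smoothness is inherited from $R$ and $R^{-1}$. By~\eqref{eq:cends}, $\beta_i^k(0)=b_i$ and $\beta_i^k(1)=b_{i+k}$, which gives the values. At each level $k$ we have $r=0$ for $(i,s)=(0,0)$ and $r=1$ for $(i,s)=(3-k,1)$. The chain rule and~\eqref{eq:cends} therefore give
\[
\dot\beta_0^k(0)=\dot\beta_0^{k-1}(0)+R_{b_0}^{-1}(b_1),\qquad
\dot\beta_{3-k}^k(1)=\dot\beta_{4-k}^{k-1}(1)-R_{b_3}^{-1}(b_2).
\]
Summing over $k$ yields $\dot\beta_0^3(0)=h\dot\gamma(t)$ and $\dot\beta_0^3(1)=h\dot\gamma(t+h)$.
\end{proof}

\section{Smooth extension to step size zero}\label{s:smooth}

Each derivative of $H_h$ costs a factor $1/h$, because $H_h(t+\sigma)=\beta_0^3(\sigma/h)$. To see that these factors cancel, we use the variables $\sigma=sh$ and $u=ih$, and let $u$ vary continuously. The three values of $r$ in~\eqref{eq:rec} then take the form $\ell/h$, with $\ell=u/2$, $u$ and $\sigma$, respectively.

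Let $\Omega$ be a coordinate ball and let $A\subset\Omega\times(\R^D)^3$ be a compact set of parameters $a=(a_0,a_1,a_2,a_3)$. Put $Z=\{(0,0,0)\}\times A$. We call a map $P(u,\sigma,h,a)$ \emph{regular} if it is smooth and $\Omega$-valued on an open neighborhood of $Z$ in $\R^3\times\R^{4D}$, and $P=a_0$ on $Z$.

\begin{lemma}\label{lem:step}
Let $P$ be regular and let $\ell$ be a linear function of $(u,\sigma)$. There is a regular map $P^+$ such that
\[
P^+(u,\sigma,h,a)=c_{\ell/h}\big(\sigma/h;\,P(u,\sigma,h,a),\,P(u+h,\sigma,h,a)\big)
\]
at all points of its domain with $h\ne0$. In particular, the right-hand side is well-defined there.
\end{lemma}

\begin{proof}
Suppress the arguments $\sigma,h,a$, and write $x=P(u)$ and $y=P(u+h)$. The integral
\[
W(z)=\int_0^1\partial_u\big(R_z^{-1}\circ P\big)(u+\theta h)\,\dd\theta
\]
is well-defined and smooth in $(z,u,\sigma,h,a)$ near every point $(a_0,0,0,0,a)$ with $a\in A$. By the fundamental theorem of calculus,
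\begin{equation}\label{eq:W}
hW(z)=R_z^{-1}(y)-R_z^{-1}(x).
\end{equation}
Define
\[
q=R_x\big(\ell\,W(x)\big),\qquad P^+=R_q\big(R_q^{-1}(x)+\sigma W(q)\big).
\]
On $Z$ we have $\ell=\sigma=0$, so these formulas are well-defined and give $x=q=P^+=a_0$. They are compositions of smooth maps with open domains, so $P^+$ is regular. For $h\neq0$, identity~\eqref{eq:W} turns them into~\eqref{eq:c} with $r=\ell/h$ and $s=\sigma/h$.
\end{proof}

\section{Analysis of RH interpolation}\label{s:analysis}

From now on, $\gamma:[0,1]\to\M$ is a $C^4$ curve.

\subsection{Well-posedness and derivative bounds}

Fix a coordinate ball $\Omega$ and a compact interval $J\subset[0,1]$ with $\gamma(J)\subset\Omega$. In this subsection, sums and derivatives are taken in coordinates, and $O(\cdot)$ refers to $h\to0$, uniformly over $[t,t+h]\subset J$. The control points are well-defined and lie in $\Omega$ for small $h$, since $\gamma(J)$ is compact and $\dot\gamma$ is bounded.

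\begin{lemma}\label{lem:control}
The following vectors are $O(1)$:
\[
a_1=\frac{b_1-b_0}{h},\qquad a_2=\frac{b_2-2b_1+b_0}{h^2},\qquad a_3=\frac{b_3-3b_2+3b_1-b_0}{h^3}.
\]
\end{lemma}

\begin{proof}
Uniformly for $x\in\gamma(J)$, we have $R_x(v)=x+v+\frac12\D^2R_x(0)[v,v]+O(|v|^3)$. The function $Q=\frac12\D^2R_{\gamma}(0)[\dot\gamma,\dot\gamma]$ is $C^1$ on $J$, so $Q(t+h)=Q(t)+O(h)$. With $\dot\gamma$, $\ddot\gamma$ and $Q$ evaluated at $t$, Taylor's formula gives
\begin{align*}
b_1-b_0&=\tfrac h3\dot\gamma+\tfrac{h^2}9Q+O(h^3),\\
b_2-b_0&=\tfrac{2h}3\dot\gamma+\tfrac{h^2}6\ddot\gamma+\tfrac{h^2}9Q+O(h^3),\\
b_3-b_0&=h\dot\gamma+\tfrac{h^2}2\ddot\gamma+O(h^3).
\end{align*}
The terms in $h$ cancel in the numerators of $a_2$ and $a_3$, and the terms in $h^2$ cancel in that of $a_3$.
\end{proof}

\begin{proposition}\label{prop:bounds}
There exist $h_J>0$, a compact set $K\subset\Omega$ and constants $C_1,C_2,\dots$ such that, whenever $0<h<h_J$ and $[t,t+h]\subset J$, the curve $H_h$ is well-defined, lies in $K$, and satisfies $|H_h^{(m)}|\le C_m$ for all $m\ge1$.
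\end{proposition}

\begin{proof}
Put $a_0=b_0\in\gamma(J)$. By Lemma~\ref{lem:control}, for small $h$ the vector $a=(a_0,a_1,a_2,a_3)$ lies in a fixed compact set $A\subset\Omega\times(\R^D)^3$. Regarded as a function of independent variables, the Newton polynomial
\[
P_0(u,\sigma,h,a)=a_0+a_1u+\tfrac12a_2\,u(u-h)+\tfrac16a_3\,u(u-h)(u-2h)
\]
is regular. Applying Lemma~\ref{lem:step} three times, with $\ell=u/2$, $u$ and $\sigma$ in this order, produces regular maps $P_1,P_2,P_3$. Since $A$ is compact, the four domains contain a common box $X=[-\varepsilon,\varepsilon]^3\times A$ with $\varepsilon>0$.

Now let $h\le\varepsilon/3$ be small and let $a$ be the vector obtained from the control points. Then $\beta_i^k(s)$ is well-defined and
\[
\beta_i^k(s)=P_k(ih,sh,h,a),\qquad 0\le i\le3-k,\quad s\in[0,1].
\]
For $k=0$ this is Newton's interpolation formula. It passes from $k-1$ to $k$ because, at $(u,\sigma)=(ih,sh)$, the identity of Lemma~\ref{lem:step} is the recursion~\eqref{eq:rec}. In particular,
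\[
H_h(t+\sigma)=P_3(0,\sigma,h,a),\qquad 0\le\sigma\le h.
\]
As $a$ does not depend on $\sigma$, we can take $K=P_3(X)$ and $C_m=\max_X|\partial_\sigma^mP_3|$.
\end{proof}

\subsection{Interpolation error}

\begin{theorem}\label{thm:main}
Let $R$ be a smooth retraction on $\M$ and let $\gamma:[0,1]\to\M$ be $C^4$. There exist $\kappa,\bar h>0$, depending only on $\gamma$, $\M$ and $R$, such that for all $0<h<\bar h$ and $t\in[0,1-h]$ the RH interpolant $H_h$ is well-defined and
\[
\max_{\tau\in[t,t+h]}d\big(\gamma(\tau),H_h(\tau)\big)<\kappa h^4.
\]
\end{theorem}

Since $\kappa$ does not depend on $t$, the same bound holds on $[0,1]$ for the piecewise RH interpolant on any partition with largest step $h<\bar h$.

\begin{proof}
Cover $[0,1]$ by the relative interiors of finitely many compact intervals $J$, each mapped by $\gamma$ into a coordinate ball. Choose $\bar h$ smaller than a Lebesgue number of this cover and than each $h_J$. For $h<\bar h$, the interval $[t,t+h]$ lies in some $J$, and Proposition~\ref{prop:bounds} applies.

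In the corresponding coordinates, $e=\gamma-H_h$ is $C^4$, and by Proposition~\ref{prop:interp} both $e$ and $\dot e$ vanish at $t$ and $t+h$. Given $\tau\in(t,t+h)$, choose a unit vector $\nu$ with $\langle\nu,e(\tau)\rangle=|e(\tau)|$. The classical Hermite remainder formula (Rolle's theorem, four times) for the scalar function $\langle\nu,e\rangle$ gives $\xi\in(t,t+h)$ with
\[
|e(\tau)|=\frac{\langle\nu,e^{(4)}(\xi)\rangle}{24}\,(\tau-t)^2(t+h-\tau)^2
\le\frac{h^4}{384}\Big(\max_J|\gamma^{(4)}|+C_4\Big).
\]
By~\eqref{eq:dist}, any $\kappa$ exceeding $\Lambda(\max_J|\gamma^{(4)}|+C_4)/384$ for each of the finitely many $J$ will do.
\end{proof}

\subsection{The role of bounded derivatives}

The proof of Theorem~\ref{thm:main} is complete. We close by relating it to hypothesis (B). In coordinates, a vector field $V$ along a curve $H$ has covariant derivative $\dot V+\Gamma(H)[\dot H,V]$, where $\Gamma$ collects the Christoffel symbols. Starting from $\D H/\dd\tau=\dot H$, induction gives
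\begin{equation}\label{eq:cov}
\frac{\D^kH}{\dd\tau^k}=H^{(k)}+F_k\big(H,\dot H,\dots,H^{(k-1)}\big),
\end{equation}
with $F_k$ smooth on $\Omega\times\R^{(k-1)D}$. Combining~\eqref{eq:cov} with Proposition~\ref{prop:bounds} on each interval $J$ of the cover proves the following.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, the covariant derivative of $H_h$ of each fixed order is bounded independently of $t$ and of $h<\bar h$. In particular, \textup{(B)} holds.
\end{corollary}

The first level of~\eqref{eq:rec} fits Lemma~\ref{lem:step} because its parameters $r=0,\frac12,1$ are equally spaced. If $\frac12$ is replaced by $0$, the lemma no longer applies. This agrees with~\cite[Section~5.2.5]{SK}, where that variant is observed to have an unbounded fourth derivative and to lose one order.

\paragraph{A shortcut under (B).}
If one only wants the conditional theorem of~\cite{SK}, then Lemmas~\ref{lem:step} and~\ref{lem:control} can be skipped. The proof of Theorem~\ref{thm:main} uses Proposition~\ref{prop:bounds} only for $m\le4$, and under (B) this case has the following direct proof.

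The output of~\eqref{eq:rec} is well-defined and continuous on an open set of arguments $(s,b_0,\dots,b_3)$. This set contains all $(s,x,x,x,x)$ with $s\in[0,1]$ and $x\in\gamma(J)$, where the output is $x$. Since $b_i-\gamma(t)\to0$ uniformly, compactness shows that for small $h$ the curve $H_h$ is well-defined and stays in a fixed compact set $K\subset\Omega$. If $L$ bounds its covariant acceleration, integration in a parallel frame gives $\|\dot H_h\|\le\max\|\dot\gamma\|+hL$. The Riemannian and Euclidean norms are uniformly equivalent over $K$. Solving~\eqref{eq:cov} for $H_h^{(k)}$, successively for $k=2,3,4$, therefore gives the required bounds.

\section{Conclusion}

In local coordinates, the RH interpolant is the restriction of one smooth function of time, of the step size and of the scaled differences of its control points. For a smooth retraction and a $C^4$ curve, well-posedness for small $h$ and fourth-order convergence then follow from compactness and the Euclidean remainder formula. The argument is asymptotic and does not provide explicit values of $\kappa$ or $\bar h$.

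\end{document}
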